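# Noise Stability of Transformer Models Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise stability has been proposed as a measure of simplicity bias in Transformers, but deep models have resisted analysis. One obstacle is that on long contexts the logits may vary by vanishing amounts, so additive bounds say nothing about predictions. We prove stability at the model's own scale. Our results hold for every fixed causal softmax Transformer with analytic nonlinearities and periodic or no positional encodings, at any depth and for any real weights. On i.i.d. tokens, the Fourier mass above degree $k$ is at most $Ce^{-ck}$ times the variance of the output, uniformly in the context length. On normalized Gaussian tokens, $\rho$-correlated noise changes the predicted class with probability at most $C\sqrt{1-\rho}$, the rate of a single halfspace. On discrete tokens, no such model approximates a nondegenerate noise-sensitive function. We assume neither a margin nor bounded precision. The proofs rest on a gap theorem: the variance of the output is either eventually zero or asymptotic to $a\,n^{-j}(\log n)^b$.

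## 1 Introduction

A model that has learned a simple function should keep its answer when all of its inputs are slightly perturbed. Haris, Zhang and Yoshida (2026) turned this into a simplicity measure for Transformers. They showed that a function whose noise stability is close to its squared norm has a concentrated spectrum, and they computed the stability of single layers with special weights. For deep models they found that a layer-by-layer recurrence gives the wrong answer, because it ignores how each layer changes the distribution. Whether deep Transformers are noise stable in their sense was left open.

The question is about a ratio, and its denominator is the hard part. Softmax attention averages over the context, so the informative part of a logit can be very small. Exact cancellations between heads and layers can make it smaller still, while the prediction depends only on its sign. One must therefore rule out that the stable terms cancel and leave an unstable remainder. We do this for all weights, including the finely tuned weights of hand-built constructions.

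### 1.1 Our Contributions

For analytic Transformers (Section 2) of any depth, we prove the following.

1. **Spectral concentration.** The Fourier tail of each logit decays exponentially *relative to its own variance*, uniformly in the context length (Theorem 4.1).

2. **Stability of predictions.** On normalized Gaussian tokens, the predicted class obeys the noise sensitivity bound of a halfspace, up to a constant (Theorem 4.2). On discrete tokens, predictions are never noise sensitive unless they are nearly constant (Corollary 4.3).

3. **Moment propagation through all layers.** Every moment has an asymptotic expansion in $1/n$ and $\log n$. If the expansion of the variance vanishes, the output is exactly constant on long inputs (Section 5).

The constants depend on the model and the token law, and we do not bound them explicitly. Section 4.4 describes what is not covered.

### 1.2 Related Work

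**Noise Stability and Sensitivity.** Benjamini, Kalai and Schramm (1999) introduced noise stability for sequences of Boolean functions. The square-root law holds for halfspaces (Peres, 2004) and for Gaussian polynomial threshold functions of bounded degree (Kane, 2011). Li and Mossel (2025) show that deep nonlinear compositions on trees are noise sensitive. We fix the depth and let the context grow.

**Sensitivity Bounds with a Margin.** Hahn (2020), Hahn and Rofin (2024) and Kövér et al. (2026) bound how much a token can change the output of a deep Transformer. These bounds are additive, and they constrain predictions only when there is a margin.

**Bounds without a Margin.** The closest result is that of Kozachinskiy, Steifer and Wałęga (2026). They bound the average sensitivity of *one-layer* decisions by $\sqrt n\,\mathrm{polylog}\,n$, for arbitrary positional encodings; see also Hsu (2026). Sälzer et al. (2025) characterize unmasked average-hard attention without positional encodings. Dooley et al. (2026) bound the VC dimension of deep real-valued models. We know of no earlier margin-free stability theorem for deep softmax models.

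**Techniques.** Our moment recursion resembles the moment method for Pólya urns (Pouyanne, 2008). Blumer et al. (2026) apply stochastic approximation to Transformer generation. We use Nörlund's (1924) interpolation of sums, Borel summation (Costin, 2008), and Ilyashenko's (1991) Phragmén–Lindelöf argument from Dulac's problem. Counting sign changes along a random path is Kane's idea.

## 2 Setup

Tokens lie in a compact metric space $\Omega$, such as a finite vocabulary or a sphere. The input is $x_1,\dots,x_n$, optionally between a fixed prefix and a fixed suffix, such as BOS and EOS. Fix a period $P\ge1$ and write $\bar i=i \bmod P$. The token at position $i$ is embedded by a continuous map $e_{\bar i}$. Each layer updates the activations by

$$
h_i\leftarrow\Psi(h_i,a_i^1,\dots,a_i^H),\qquad
a_i^\eta=\frac{\sum_{j\le i}\exp\big(s^\eta_{\bar i,\bar j}(h_i,h_j)\big)\,v^\eta(h_j)}{\sum_{j\le i}\exp\big(s^\eta_{\bar i,\bar j}(h_i,h_j)\big)} .
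$$

The scalar output $f_n(x)$ is a readout of the last activation or of the mean-pooled activations. It may be a logit or a difference of logits.

We call the model an **analytic Transformer** if the maps $s,v,\Psi$ of every layer and the readout are real analytic on Euclidean space and do not depend on $n$. This allows dot-product attention, residual connections, GELU, SwiGLU, and LayerNorm or RMSNorm with $\epsilon>0$. The case $P=1$ has no positional encoding. Larger $P$ allows periodic additive encodings and rotary encodings whose angles are rational multiples of $\pi$. Arithmetic is exact.

### 2.1 Boolean Function Analysis

Let the tokens be i.i.d. with law $p$. We replace $\Omega$ by the support of $p$. Write $f=\sum_S f^{=S}$ for the Efron–Stein decomposition, which is the Fourier expansion on $\{\pm1\}^n$, and put $W^k[f]=\sum_{|S|=k}\|f^{=S}\|_2^2$. Form $y$ from $x$ by keeping each token with probability $\rho$ and resampling it otherwise. Then (O'Donnell, 2014, Chapter 8)

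$$
\mathrm{Stab}_\rho(f)=\mathbb E[f(x)f(y)]=\sum_k\rho^kW^k[f].
$$

A sequence of $\pm1$-valued functions $t_n$ is *noise sensitive* if $W^k[t_n]\to0$ for every $k\ge1$. It is *nondegenerate* if $\sup_n|\mathbb Et_n|<1$. We set $\mathrm{sign}(0)=1$.

## 3 Small changes in a logit can be large at its own scale

Take $n$ uniform $\pm1$ tokens with sum $S$, preceded by BOS. One uniform attention head computes $\mu=S/(n+1)$ and $t=1/(n+1)$. Three ReLU units then compute

$$
f_n=\mathrm{ReLU}(\mu+t)-2\,\mathrm{ReLU}(\mu)+\mathrm{ReLU}(\mu-t)=\frac{\mathbf 1[S=0]}{n+1}.
$$

The weights are bounded, and no perturbation changes the output by more than $1/n$. Yet for even $n$ we have $\Pr[S=0]\asymp n^{-1/2}$, while for fixed $\rho<1$ the original and noisy sums both vanish with probability $O(1/n)$. Hence $\mathrm{Stab}_\rho(f_n)/\|f_n\|_2^2\to0$.

So Lipschitz bounds cannot imply normalized stability. The next section shows that analyticity does.

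## 4 Noise Stability of Deep Transformers

### 4.1 Spectral Concentration

**Theorem 4.1.** *For every analytic Transformer and every token law $p$ there are $C,c>0$ such that, for all $n,k\ge1$,*

$$
\sum_{j\ge k}W^j[f_n]\le Ce^{-ck}\,\mathrm{Var}\,f_n .
$$

*Moreover, along each residue class of $n$ modulo $P$, either $f_n$ is constant for all large $n$, or $\mathrm{Var}\,f_n\sim a\,n^{-j}(\log n)^b$ for some $a>0$ and integers $j,b\ge0$.*

The proof is in Section 5.3. The theorem gives a reverse Poincaré inequality, $\sum_kkW^k[f_n]\le C'\,\mathrm{Var}\,f_n$. Since $1-\rho^k\le k(1-\rho)$, it follows that for all $n$ and all $\theta\in\mathbb R$,

$$
\mathrm{Stab}_\rho(f_n-\theta)\ge\big(1-C'(1-\rho)\big)\,\|f_n-\theta\|_2^2 .
$$

### 4.2 Predictions on Real-Valued Tokens

We now use Gaussian noise, as in Haris et al. Let $d\ge3$, let $X,Z\in\mathbb R^{n\times d}$ be independent standard Gaussian matrices, and let $Y=\rho X+\sqrt{1-\rho^2}\,Z$. The model reads the normalized rows $X_i/\|X_i\|$, and its embeddings are analytic near the unit sphere.

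**Theorem 4.2.** *For every such analytic Transformer there is $C$ such that, for all $n\ge1$, $\rho\in[0,1]$ and $\theta\in\mathbb R$:*

*(a) $\mathbb E\|\nabla f_n(X)\|^2\le C\,\mathrm{Var}\,f_n$;*

*(b) $\Pr\big[\mathrm{sign}(f_n(X)-\theta)\ne\mathrm{sign}(f_n(Y)-\theta)\big]\le C\sqrt{1-\rho}$.*

*The bound in (b) also holds for the argmax of finitely many logits, with ties broken in a fixed order.*

*Proof Sketch.* Rotate every token along its own random orbit. Along this path, the normalized output extends to a complex strip with bounded second moment. Jensen's formula then bounds the expected number of threshold crossings. The full proof is in Appendix F. ∎

The rate in (b) is optimal, since a halfspace through the origin changes its answer with probability $\arccos(\rho)/\pi$.

### 4.3 Predictions on Discrete Tokens

**Corollary 4.3.** *Fix an analytic Transformer over a finite vocabulary and a token law. There is $C$ such that, for all $n$ and $\theta$, the decision $D=\mathrm{sign}(f_n-\theta)$ satisfies*

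$$
\sum_{1\le k\le C\log(2/\beta)}W^k[D]\ge\frac{\beta^2}{C}\qquad\text{whenever }\beta:=1-|\mathbb ED|>0 .
$$

*Hence, for every nondegenerate noise-sensitive sequence $t_n$ and all thresholds $\theta_n$,*

$$
\liminf_n\Pr[\mathrm{sign}(f_n-\theta_n)\ne t_n]>0 .
$$

The proof is in Appendix G. This average-case lower bound covers parity, modular counting, tribes, recursive majority and critical percolation crossings. It allows infinite precision and a separate threshold for each length.

### 4.4 The Hypotheses

**Activations.** Section 3 shows that Theorem 4.1 is false for ReLU.

**Positional Encodings.** Periodicity cannot be replaced by boundedness. Give position $j$ the encoding $(c_j,\pi_j)\in[-1,1]^2$. Two layers can compute the mean $\mu$ of the bits and then the sign of $\sum_{j\le n}c_je^{\pi_j\mu}$. Given the first $N$ encodings, let the next $N$ cancel them, and give the following $6N$ distinct exponents. Distinct exponentials form a Chebyshev system, so their coefficients can prescribe the sign at the $6N$ most likely values of $\mu$. The model then computes parity with accuracy $1-o(1)$ along $n=8^k$.

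Sinusoidal and rotary encodings with irrational angles lie between these cases, and our theorems do not cover them.

## 5 Analysis of Moment Propagation

### 5.1 Averaging Networks

It is convenient to work in a larger class that is closed under products and under running two copies side by side.

**Definition 5.1.** A *network* over $\Omega$ is a finite list of real sequences $u^1,\dots,u^R$, where $u^r_n$ is a function of $x_1,\dots,x_n$. Write $h^r=(u^1,\dots,u^r)$. Each $u^r_n$ has one of four forms:

$$
e(x_n),\qquad \frac1n,\qquad \Psi(h_n^{r-1}),\qquad \frac1n\sum_{j\le n}G(h_j^{r-1},h_n^{r-1}).
$$

Here $e$ is continuous. The maps $\Psi$ and $G$ are real analytic near $K_r$ and $K_r\times K_r$ respectively, where $K_r$ is a compact box containing all values of $h^{r-1}$. The *output* is $u^R$.

**Lemma 1.** *For an analytic Transformer and each $i\in[P]$, the sequence $t\mapsto f_{(t-1)P+i}$ is the output of a network over $\Omega^P$.*

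The proof is in Appendix A.

### 5.2 Four Properties of Networks

Let $g$ be the output of a network. Call a sequence *flat* if it is $O(n^{-J})$ for every $J$.

**Lemma 2 (Analyticity in the token law).** *There are $\varepsilon,C>0$ with the following property. Let the tokens be independent, with $x_i\sim(1-\lambda)p_i+\lambda q_i$. Then the polynomial $\lambda\mapsto\mathbb Eg_n$ is bounded by $C$ on the complex $\varepsilon$-neighborhood of $[0,1]$, for all $n$ and all laws $p_i,q_i$.*

*Proof Sketch.* A weighted sum of mixed differences is a Banach algebra norm, and it stays bounded under analytic maps and averages. See Appendix B. ∎

**Lemma 3 (Moment propagation).** *Fix $m\ge0$ and $J\ge1$. Let the tokens be independent, with arbitrary laws at the first $m$ positions and a common law afterwards. Then*

$$
\mathbb Eg_n=\sum_{j<J}\sum_{b\le B}a_{jb}\,n^{-j}(\log n)^b+O(n^{-J+1/2}).\tag{1}
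$$

*The integer $B$, a bound on the coefficients, and the error constant can be chosen independently of the laws.*

*Proof Sketch.* Instead of one correlation per layer, we track all joint moments of the running averages. They satisfy a triangular recursion. See Appendix C. ∎

**Lemma 4 (From real to complex parameters).** *Let $F_n$ be holomorphic and uniformly bounded on a complex neighborhood of a compact interval $I$. Suppose that for every $J$, the $F_n$ have an expansion (1), uniformly on $I$ and with bounded coefficients.*

*(i) For each $J$, the coefficients extend holomorphically to a neighborhood of $I$. The expansion holds there with error $O(n^{-J+3/4})$.*

*(ii) If $|F_n|\le V_n$ on $I$, where $V_n\sim a\,n^{-j}(\log n)^b$ and $a>0$, then $|F_n|\le CV_n$ on a neighborhood of $I$ for all large $n$.*

The proof is in Appendix D.

**Lemma 5 (No flat outputs).** *There is $m_0$, depending only on the network, such that for $m\ge m_0$ the following holds. If $g_n$ is flat along the input $x_1,\dots,x_m,x_m,x_m,\dots$, then $g_m(x_1,\dots,x_m)=0$.*

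*Proof Sketch.* We interpolate the output analytically to real lengths $z\ge m$. For large $z$, the interpolation belongs to a class of Laplace transforms with no nonzero flat member. See Appendix E. ∎

### 5.3 The Gap Theorem

**Proposition 1.** *Let $g$ be a network output and let the tokens be i.i.d. with full-support law $p$. Either $\mathbb Eg_n^2\sim a\,n^{-j}(\log n)^b$ with $a>0$, or $g_n\equiv0$ on $\Omega^n$ for all $n\ge m_0$.*

*Proof.* If the first alternative fails, $\mathbb Eg_n^2$ is flat by Lemma 3. Fix $m\ge m_0$ and a word $x_1,\dots,x_m$. Let $p_i$ be $p$ conditioned on the ball of radius $\tau$ around $x_i$, and let $M$ bound the densities $dp_i/dp$. Draw the first $m$ tokens from $p_1,\dots,p_m$ and the rest from $(1-\lambda)p+\lambda p_m$. Let $F_n(\lambda)$ be the resulting expectation of $g_n^2$.

Differentiating the joint density gives

$$
|F_n^{(k)}(0)|\le M^{m+k}n^k\,\mathbb E_pg_n^2 ,
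$$

so each derivative at $0$ is flat. By Lemmas 2, 3 and 4(i), the coefficients $a_{jb}(\lambda)$ of $F_n$ are holomorphic near $[0,1]$, and the expansion can be differentiated. Every $a_{jb}$ therefore vanishes to infinite order at $0$, and so vanishes identically.

Lemma 3 now gives $F_n(1)\le C_Jn^{-J+1/2}$, with $C_J$ independent of $\tau$. Let $\tau\to0$. By continuity, $g_n$ is flat along $x_1,\dots,x_m,x_m,\dots$, and Lemma 5 gives $g_m(x_1,\dots,x_m)=0$. ∎

*Proof of Theorem 4.1.* A set of $k$ positions meets at least $k/P$ blocks of length $P$. By Lemma 1, it therefore suffices to treat a network output $f$.

The difference $g_n=f_n(x)-f_n(x')$ is a network output over $\Omega\times\Omega$. Under $p\otimes p$ it has $\mathbb Eg_n^2=2\,\mathrm{Var}\,f_n$, so Proposition 1 gives the dichotomy for the variance. Any finite set of lengths is handled by enlarging $C$, because $f_n$ has degree at most $n$. We may thus assume $\mathrm{Var}\,f_n\sim a\,n^{-j}(\log n)^b$.

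Let each pair $(x_i,x_i')$ consist of two equal tokens with probability $\rho$ and two independent tokens otherwise. Then

$$
F_n(\rho):=\tfrac12\mathbb Eg_n^2=\sum_{k\ge1}(1-\rho^k)W^k[f_n]
$$

lies between $0$ and $\mathrm{Var}\,f_n$ on $[0,1]$. Lemmas 2, 3 and 4(ii) give $c>0$ with $|F_n(1+c)|\le C\,\mathrm{Var}\,f_n$ for large $n$. Hence

$$
\sum_{k\ge1}(1+c)^kW^k[f_n]\le(C+1)\,\mathrm{Var}\,f_n ,\tag{2}
$$

which implies the tail bound. ∎

## 6 Conclusion

For analytic Transformers with periodic or no positional encodings, noise stability is a property of the architecture. No choice of depth, weights or precision makes the normalized logits unstable as the context grows.

Three questions remain open. The first is whether predictions on discrete tokens are fully noise stable, which would strengthen Corollary 4.3. The second is whether the results extend to rotary encodings with irrational angles. The third is how the constants grow with depth and width.

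## A Proof of Lemma 1

Group the tokens into blocks of length $P$. At a given layer, let $H_t$ list the activations of block $t$. Also include in $H_t$ the activations that the suffix would have if it followed the $i$-th token of that block. The prefix has constant activations, by causality. All activations are bounded uniformly in $t$, because attention takes convex combinations and the other maps are continuous.

Consider any query represented in $H_t$. Its attention denominator, and each coordinate of its numerator, has the following form after division by $t$:

$$
\frac1t\sum_{t'\le t}G(H_{t'},H_t)+\frac1t\,G_0(H_t).
$$

Here $G$ sums over the $P$ keys in a block. The correction $G_0$ adds the visible prefix and suffix keys and removes the masked keys of block $t$. By periodicity, neither map depends on $t$, and both are analytic.

The query sees at least $t$ keys with bounded scores. The scaled denominator therefore lies in a compact subinterval of $(0,\infty)$, where division is analytic. The layer map and the readout are analytic, and mean pooling is uniform attention. Induction on the layers completes the proof. ∎

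## B Proof of Lemma 2

For $x,y\in\Omega^n$, let $x^A$ be $x$ with the coordinates in $A$ taken from $y$. For a bounded function $g:\Omega^n\to\mathbb C$, define

$$
D_Sg(x,y)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}g(x^A),\qquad
\|g\|_\varepsilon=\sum_{S\subseteq[n]}\varepsilon^{|S|}\sup|D_Sg| .
$$

Let $[g]_\varepsilon$ be the same sum without the term $S=\emptyset$. The Leibniz rule

$$
D_S(gg')(x,y)=\sum_{A\subseteq S}D_Ag(x,y)\,D_{S\setminus A}g'(x^A,y)
$$

shows that $\|\cdot\|_\varepsilon$ is submultiplicative.

Suppose $|\zeta-g|\ge\delta$ everywhere, and put $Q=1/(\zeta-g)$. Applying the Leibniz rule to $(\zeta-g)Q=1$ gives $\delta[Q]_\varepsilon\le[g]_\varepsilon\|Q\|_\varepsilon$. Hence

$$
\|Q\|_\varepsilon\le2/\delta\qquad\text{if }[g]_\varepsilon\le\delta/2 .\tag{3}
$$

We show by induction on $r$ that $\sup_n\|u_n^r\|_\varepsilon<\infty$ for some $\varepsilon>0$. This is clear for $e(x_n)$ and $1/n$.

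For $\Psi(h_n)$, write Cauchy's formula on a product of contours that surround the sides of the box at a small distance $\delta$. Since $[g]_{\varepsilon'}\le(\varepsilon'/\varepsilon)[g]_\varepsilon$ for $\varepsilon'\le\varepsilon$, we can shrink $\varepsilon$ until (3) applies to every coordinate of $h_n$, for every $n$. Submultiplicativity then bounds $\|\Psi(h_n)\|_\varepsilon$. The same argument bounds $\|G(h_j,h_n)\|_\varepsilon$ uniformly in $j\le n$, and averaging preserves the bound.

Finally, fix $\lambda_0\in[0,1]$. The expectation of $g_n$ at $\lambda_0+\eta$ equals $\sum_S\eta^{|S|}\,\mathbb ED_Sg_n(x,y)$. In the term for $S$, we draw $x_i\sim p_i$ and $y_i\sim q_i$ for $i\in S$, and the other $x_i$ from the mixture at $\lambda_0$. For $|\eta|\le\varepsilon$, the sum is at most $\|g_n\|_\varepsilon$ in absolute value. ∎

## C Proof of Lemma 3

Multiply every $\Psi$ and $G$ by a cutoff, so that it is smooth and compactly supported and the network is unchanged. A *test function* is a smooth function with bounded derivatives of all orders, including order zero. A family of test functions is *bounded* if these bounds are uniform. All estimates below are uniform over bounded families and over the token laws.

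Let $q$ be the common law of the later tokens. Define $z^r(x)\in\mathbb R^r$ recursively. According to the form of $u^r$, its last coordinate is

$$
e(x),\qquad0,\qquad\Psi(z^{r-1}(x)),\qquad\text{or}\qquad\int G(z^{r-1}(y),z^{r-1}(x))\,q(dy).
$$

Put $\bar\psi=\int\psi(z^r)\,dq$. A *statistic of level $r$* is

$$
Y_n^r(\psi)=\frac1n\sum_{j\le n}\psi(h_j^r)-\bar\psi .
$$

**Step 1: Taylor expansion.** We claim that for every $r$, $J$ and test function $\psi$,

$$
\psi(h_{n+1}^r)=\psi(z^r(x_{n+1}))+Q+O(n^{-J}),\qquad Y_n^r(\psi)=O(n^{-1/2}),\tag{4}
$$

with errors measured in any $L^k$, $k<\infty$. Here $Q$ is a polynomial without constant term in $1/n$ and in statistics at time $n$ of levels *below* $r$. Its degree and number of terms depend only on $r$ and $J$. Its coefficients are bounded functions of $x_{n+1}$. Its test functions may depend on $x_{n+1}$, and they form a bounded family.

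We use induction on $r$. Write $h=h^{r-1}$ and $z=z^{r-1}(x_{n+1})$. The token $x_{n+1}$ is independent of the past, so the hypothesis gives $h_{n+1}-z=O(n^{-1/2})$. For the first three forms of $u^r$, the first claim follows from Taylor's theorem of order $2J$.

For an average, we have

$$
u^r_{n+1}=\frac{n}{n+1}\cdot\frac1n\sum_{j\le n}G(h_j,h_{n+1})+\frac{G(h_{n+1},h_{n+1})}{n+1}.
$$

With $\psi_\beta=\partial_2^\beta G(\cdot,z)/\beta!$, expansion in the second argument gives

$$
\frac1n\sum_{j\le n}G(h_j,h_{n+1})=\sum_{|\beta|<2J}(h_{n+1}-z)^\beta\big(\bar\psi_\beta+Y_n^{r-1}(\psi_\beta)\big)+O(\|h_{n+1}-z\|^{2J}).
$$

Substitute the expansions of $h_{n+1}-z$ and $G(h_{n+1},h_{n+1})$, and expand $1/(n+1)$ in powers of $1/n$. This expands $u^r_{n+1}$. Taylor's theorem for $\psi$ then gives the first claim.

In particular, $\psi(h_j^r)-\psi(z^r(x_j))=O(j^{-1/2})$. Averaging this, and using the usual $L^k$ bound for sums of bounded independent variables, gives the second claim.

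**Step 2: Joint moments.** Consider a product $\Pi_n=\prod_{i=1}^kY_n^{r_i}(\psi_i)$. Its *type* records the number of factors at each level. Order types lexicographically, with the highest level most significant. This is a well-order. We prove by induction on the type that $\mathbb E\Pi_n$ has an expansion (1) for every $J$. The empty product is trivial.

Since $(n+1)Y^r_{n+1}(\psi)=nY^r_n(\psi)+\psi(h_{n+1}^r)-\bar\psi$, we have

$$
(n+1)^k\Pi_{n+1}-n^k\Pi_n=\sum_{\emptyset\ne I\subseteq[k]}n^{k-|I|}\prod_{i\notin I}Y_n^{r_i}(\psi_i)\prod_{i\in I}\big(\psi_i(h_{n+1}^{r_i})-\bar\psi_i\big).
$$

Substitute (4) in the last product. In every resulting term, at least one factor has been replaced by factors of lower level, so the type decreases. Condition on $x_{n+1}$, apply the induction hypothesis, and integrate over $x_{n+1}$. The expectation of the right side is then $n^{k-1}$ times an expansion of the form (1).

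Now sum over $n$. By the Euler–Maclaurin formula, for every integer $a$, the sum $\sum_{i<n}i^a(\log i)^b$ equals a constant plus an expansion, to any order, in terms $n^{a'}(\log n)^{b'}$ with integers $a'\le a+1$. The errors sum to a bounded constant plus $O(n^{k-J+1/2})$. Dividing by $n^k$ completes the induction.

Finally, apply (4) with $\psi$ equal to the output coordinate on its bounded range. Take expectations, use Step 2, and re-expand in terms of $n+1$. ∎

## D Proof of Lemma 4

We use the two-constants theorem in the following form. Let $U$ be a neighborhood of $I$ and let $\omega<1$. There is a smaller neighborhood on which $|F|\le\mu^\omega M^{1-\omega}$, for every holomorphic $F$ with $|F|\le M$ on $U$ and $|F|\le\mu\le M$ on $I$.

**(i)** Let $E$ be the shift in $k$, and put

$$
\chi(E)=\prod_{j<J}(E-2^{-j})^{B+1}.
$$

This operator annihilates the main terms of (1) along $n=2^k$. Thus $r_k=\chi(E)F_{2^k}$ is $O(2^{-k(J-1/2)})$ on $I$, and it is bounded on a neighborhood of $I$. By the two-constants theorem, it is $O(2^{-k(J-0.6)})$ on a smaller neighborhood.

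On sequences with this decay, each factor $E-\nu$ of $\chi(E)$ has the right inverse

$$
(r_k)\mapsto\Big(-\sum_{i\ge0}\nu^{-i-1}r_{k+i}\Big),
$$

since $\nu\ge2^{-(J-1)}$. This inverse preserves the decay and holomorphy. So $F_{2^k}$ is a solution of the homogeneous recurrence with holomorphic coefficients, plus $O(2^{-k(J-0.6)})$. By uniqueness of expansions, these coefficients extend the $a_{jb}$, up to powers of $\log 2$.

For general $n$, the remainder in (1) is now holomorphic and $O((\log 2n)^B)$ near $I$, and it is $O(n^{-J+1/2})$ on $I$. A second use of the two-constants theorem proves (i).

**(ii)** The coefficients of all terms of larger order than $V_n$ vanish on $I$, hence near $I$. Apply (i) with $J=j+1$. ∎

## E Proof of Lemma 5

### E.1 A Class of Laplace Transforms

Write $\log s=\xi+i\eta$, and let

$$
\mathcal D=\{|\eta|<\pi/4\}\cup\{\xi<-|\eta|^{1/2}\}.
$$

This domain is simply connected and invariant under $s\mapsto ts$ for $0<t<1$. On it, $|e^s-1|\ge c|s|$.

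Let $\mathcal U$ consist of the functions $\hat u(s)$, holomorphic in $\log s\in\mathcal D$, that satisfy

$$
|\hat u(s)|\le K|s|^{\alpha-1}e^{\sigma|s|}\tag{5}
$$

for some $K,\sigma>0$ and $\alpha\in(0,1)$. Finitely many such functions satisfy (5) with common parameters. Write $\mathcal L\hat u(z)=\int_0^\infty e^{-zs}\hat u(s)\,ds$. Call $u$ *summable* if $u(z)=u(\infty)+\mathcal L\hat u(z)$ for all large $z$, with $\hat u\in\mathcal U$. Constants and $1/z$ are summable. We need three facts.

**(F1) Power series.** Products of Laplace transforms correspond to the convolution $s\int_0^1\hat u(ts)\hat v((1-t)s)\,dt$. A $k$-fold convolution of functions satisfying (5) is at most

$$
\frac{(K\Gamma(\alpha))^k}{\Gamma(k\alpha)}\,|s|^{k\alpha-1}e^{\sigma|s|}.
$$

For any $M$, the sum of these bounds over $k\ge1$ with weights $M^k$ again has the form (5), with a larger $\sigma$. Hence a convergent power series in the differences $u(z)-u(\infty)$ of finitely many summable functions is summable. This remains true if the coefficient of multi-index $\beta$ is itself summable, with common $\alpha,\sigma$ and range of $z$, and with limit and constant $K$ of size $O(M^{|\beta|})$.

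**(F2) Primitives.** If $\hat u$ satisfies (5), then

$$
U(s)=\int_1^s\frac{\hat u(t)}{e^t-1}\,dt
$$

satisfies (5) with parameters $(CK,\alpha/2,\sigma+2)$, where $C$ depends only on $\alpha,\sigma$.

To see this, integrate in $\log t$, first horizontally and then vertically. The integrand is $O(K|t|^{\alpha-1}e^{\sigma|t|})$. For $\xi\le0$, the path has length $O(1+\xi^2)$, which is absorbed by $|s|^{-\alpha/2}$. For $\xi>0$, it has length $O(1+\xi)$, and the bound is absorbed by the extra factor $e^{2|s|}$.

**(F3) A summable function that is flat on the integers vanishes for large $z$.**

Clearly $u(\infty)=0$. Rotating the ray of integration by angles up to $\pm\pi/5$ extends $u$ to a bounded holomorphic function on $|\arg z|\le2\pi/3$, for $|z|$ large. Cauchy's estimates give $u^{(J)}(z)=O(z^{-J})$ on the real axis. Lagrange interpolation at $J$ consecutive integers then shows that $u$ is flat on the real axis. The two-constants theorem, applied on rescaled annular sectors, makes $u$ flat uniformly on $|\arg z|\le3\pi/5$.

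For small $s>0$, Laplace inversion gives

$$
\hat u(s)=\frac1{2\pi i}\int e^{sz}u(z)\,dz
$$

over the boundary of $\{|\arg z|\le3\pi/5,\ |z|\ge1/s\}$. Therefore $\hat u(s)=O(s^J)$ as $s\downarrow0$, for every $J$.

Now set $\log s=-w-4\sqrt{w+1}$ for $\mathrm{Re}\,w\ge0$. Then $\xi<0$ and $\xi^2\ge8|w+1|>|\eta|$, so this point lies in $\mathcal D$. The function $F(w)=s\hat u(s)$ is bounded on the half-plane, and is $O(e^{-Jw})$ on the positive axis for every $J$. Phragmén–Lindelöf, applied first in the two quadrants and then in the half-plane, gives $|e^{Jw}F(w)|\le\sup|F|$. Letting $J\to\infty$ gives $F=0$. So $\hat u=0$, which proves (F3).

### E.2 Interpolating the Network

Fix the input $x_1,\dots,x_m,x_m,\dots$. We extend each $u^r$ to real $z\ge m$, agreeing with $u_n^r$ at the integers, so that:

(a) $u^r$ is real analytic on $[m,\infty)$, and $|(u^r)'(z)|\le Cm^{1/2}z^{-3/2}$, with $C$ independent of $m$ and of the input;

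(b) $u^r$ is summable.

Assume this for $h=h^{r-1}$. By (a), $h(z)$ is within $O(1/m)$ of its value at $\lfloor z\rfloor$. So for $m\ge m_0$ it stays in a fixed, slightly enlarged box near which $\Psi$ and $G$ are analytic. This determines $m_0$ independently of the input.

For the first three forms we take $e(x_m)$, $1/z$ and $\Psi(h(z))$. Property (a) is immediate, and (b) follows from (F1).

For an average, put $\gamma_q(z)=G(h(z),q)$ and

$$
S(z,q)=\sum_{j\le m}G(h_j,q)+(z-m)\gamma_q(\infty)+\sum_{i\ge1}\big(\gamma_q(m+i)-\gamma_q(z+i)\big).
$$

At an integer $n\ge m$ this telescopes to $\sum_{j\le n}G(h_j,q)$. We define $u^r(z)=S(z,h(z))/z$.

*Proof of (a).* By (b) for $h$, the function $h$ is holomorphic on a right half-plane, with $h'(z)=O((\mathrm{Re}\,z)^{-1-\alpha})$. The series thus converges locally uniformly for complex $(z,q)$ near the real points, and $S$ is real analytic.

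By (a) for $h$,

$$
\partial_zS=\gamma_q(\infty)+O\big((m/z)^{1/2}\big).
$$

Since $S(m,q)=O(m)$, integration gives the same estimate for $S/z$. Hence $\partial_z(S/z)=O(m^{1/2}z^{-3/2})$. The same computation with $\nabla_qG$ in place of $G$ gives $\nabla_q(S/z)=O(1)$. The chain rule proves (a).

*Proof of (b).* Expand $G(\cdot,h(\infty)+y)=\sum_\beta y^\beta G_\beta$. Cauchy's estimates bound $G_\beta$ by $O(M^{|\beta|})$ on a complex neighborhood of the box. By (F1),

$$
\gamma_\beta(z):=G_\beta(h(z))=\gamma_\beta(\infty)+\mathcal L\hat\gamma_\beta(z),
$$

with common $\alpha,\sigma$ and range of $z$, and with $K=O(M^{|\beta|})$.

Fix a large integer $N$. For $z\ge N$, the coefficient of $y^\beta$ in $S(z,h(\infty)+y)$ is

$$
S_\beta(z)=S_\beta(N)+(z-N)\gamma_\beta(\infty)+\int_0^\infty\hat\gamma_\beta(s)\,\frac{e^{-Ns}-e^{-zs}}{e^s-1}\,ds .
$$

Let $U_\beta$ be the primitive from (F2). Integrating by parts, the integral equals $N\mathcal LU_\beta(N)-z\mathcal LU_\beta(z)$. The boundary term at $0$ vanishes because $sU_\beta(s)\to0$. Thus

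$$
\frac{S_\beta(z)}z=\gamma_\beta(\infty)+\frac{c_\beta}z-\mathcal LU_\beta(z),\qquad c_\beta=O(M^{|\beta|}).
$$

By (F1), $u^r(z)=\sum_\beta(h(z)-h(\infty))^\beta S_\beta(z)/z$ is summable. This completes the induction.

If the output is flat, then by (b) and (F3) its interpolation vanishes for large $z$. By (a), it vanishes on all of $[m,\infty)$, and in particular at $m$. ∎

## F Proof of Theorem 4.2

Constants below do not depend on $n$ or $\theta$. Lengths with $\mathrm{Var}\,f_n=0$ are trivial, so assume $\mathrm{Var}\,f_n>0$. We apply the lemmas on networks to blocks, one residue class at a time.

Let $x_i=X_i/\|X_i\|$. Let $A_i$ be the principal logarithms of independent Haar-random rotations in $SO(d)$. Then $\|A_i\|\le\pi$, and the law of $A_i$ is symmetric and invariant under conjugation. Put $x_i(s)=e^{sA_i}x_i$. The process $x(s)$ is stationary, and $x(s)$ is independent of $x(s+1)$. Define

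$$
\varphi(s)=\frac{f_n(x(s))-\mathbb Ef_n}{\sqrt{\mathrm{Var}\,f_n}} .
$$

**Step 1: A normalized bound in a strip.** For small $\tau>0$, every sequence in the network extends holomorphically to $|\mathrm{Im}\,s|<\tau$, and stays within $O(\tau)$ of its value at $\mathrm{Re}\,s$. This holds for the token features, and analytic maps and averages preserve it. So

$$
F_n(s)=\tfrac12\mathbb E\big(f_n(x(0))-f_n(x(s))\big)^2
$$

is holomorphic and uniformly bounded in the strip.

For real $s$, apply Lemma 3 to the paired tokens $(x_i(0),x_i(s))$. This expands $F_n$ uniformly in $s$. Also $0\le F_n\le2\,\mathrm{Var}\,f_n$ on the real axis. By the dichotomy in Theorem 4.1 and Lemma 4(ii), $|F_n|\le C\,\mathrm{Var}\,f_n$ in a fixed disc around $0$. The finitely many remaining lengths are absorbed into $C$.

Stationarity and analytic continuation give

$$
\mathbb E\varphi(s)\varphi(s')=1-\frac{F_n(s'-s)}{\mathrm{Var}\,f_n}.
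$$

Taking $s'=\bar s$ shows that $\mathbb E|\varphi(s)|^2\le C$ in a narrower strip. By the mean value inequality, there is a fixed complex neighborhood $U$ of $[0,2]$ such that

$$
\mathbb E\sup_U|\varphi|^2\le C.\tag{6}
$$

**Step 2: Part (a).** Let $F$ be a smooth function of the tokens, with spherical gradients $\nabla_iF$, and write $|\nabla_SF|^2=\sum_i\|\nabla_iF\|^2$. Its derivative along the path at $s=0$ is $\sum_i\langle\nabla_iF,A_ix_i\rangle$.

Given $x$, the summands are independent, symmetric and bounded by $\pi\|\nabla_iF\|$. Their variances are $\kappa\|\nabla_iF\|^2$, where $\kappa=\kappa(d)>0$. Comparing second and fourth moments, the conditional $L^1$ and $L^2$ norms of the derivative are both comparable to $|\nabla_SF|$.

The gradient with respect to $X$ has squared norm $\sum_i\|\nabla_iF\|^2/\|X_i\|^2$. The radii are independent of the directions, so

$$
\mathbb E\big[\|\nabla F\|^2\mid x\big]=\frac{|\nabla_SF|^2}{d-2}.\tag{7}
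$$

Cauchy's estimate and (6) give $\mathbb E\varphi'(0)^2\le C$. This proves (a).

**Step 3: Anti-concentration.** Let $\psi(s)=(f_n(x(s))-\theta)/\|f_n-\theta\|_2$ and $M=1+\sup_U|\psi|$. By (6), $\mathbb EM^2\le C$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathbb E[F^2\log F^2]\le2\,\mathbb E\|\nabla F\|^2$ when $\mathbb EF^2=1$. Together with (a), it shows that $\psi(0)^2$ is uniformly integrable over $n$ and $\theta$. Since $\mathbb E\psi(0)^2=1$, we get

$$
\Pr[\,|\psi(0)|\ge1/2\,]\ge c.
$$

We also use a standard consequence of Jensen's formula and Harnack's inequality (see Levin, 1996, on Cartan's estimate). If $\psi$ is holomorphic on $U$, $|\psi|\le M$ with $M\ge1$, and $\max_{[0,2]}|\psi|\ge1/2$, then

$$
\int_0^2\log^+\frac1{|\psi|}\le C_U\log(2M).
$$

By stationarity and the independence of $\psi(s)$ and $\psi(s+1)$,

$$
c\,\mathbb E\log^+\frac1{|\psi(0)|}\le\mathbb E\int_0^1\mathbf 1\big[|\psi(s+1)|\ge\tfrac12\big]\log^+\frac1{|\psi(s)|}\,ds\le C_U\,\mathbb E\log(2M)\le C .
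$$

**Step 4: Counting crossings.** Let $N(\theta)$ be the number of zeros of $\psi$ in $[0,1]$. Cover $[0,1]$ by a fixed number of discs with real centers $s_j$, whose doubles lie in $U$. By Jensen's formula, the $j$-th disc contains at most $\log_2(M/|\psi(s_j)|)$ zeros. Step 3 therefore gives $\mathbb EN(\theta)\le C$ for every $\theta$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, and put $F=\chi\circ f_n$. The area formula gives

$$
\mathbb E\int_0^1\Big|\frac d{ds}F(x(s))\Big|\,ds=\int\chi'(\theta)\,\mathbb EN(\theta)\,d\theta\le C .
$$

By stationarity, Step 2 and (7), it follows that $\mathbb E\|\nabla F(X)\|\le C$.

Finally, integrate along $X\cos t+Z\sin t$, as in Pisier (1986). Almost surely no row of this path vanishes, and at each $t$ its position and velocity are independent standard Gaussians. Hence

$$
\mathbb E|F(X)-F(Y)|\le\arccos(\rho)\,\mathbb E\|\nabla F(X)\|\le C\sqrt{1-\rho}.
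$$

Letting $\chi$ converge pointwise to $\mathbf 1[\,\cdot\ge\theta]$ proves (b). The argmax is determined by the signs of the pairwise differences of logits, so a union bound handles it. ∎

## G Proof of Corollary 4.3

Let $u=f_n-\theta$, and let $T_\rho$ multiply the degree-$k$ part of a function by $\rho^k$. By Theorem 4.1 there is $\rho<1$ with $\|T_{1/\rho}u\|_2\le C\|u\|_2$, for all $n$ and $\theta$.

Let $\lambda$ be the smallest token probability. The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) states that $\|T_\rho w\|_q\le\|w\|_2$ whenever $q>2$ and $\rho\le(q-1)^{-1/2}\lambda^{1/2-1/q}$. This condition holds for $q$ close enough to $2$, so $\|u\|_q\le C\|u\|_2$. Hölder's inequality then gives

$$
\|u\|_1\ge c\|u\|_2\ge c\sqrt{\mathrm{Var}\,f_n}.
$$

Write $u_\pm$ for the positive and negative parts of $u$. Then

$$
\mathrm{Cov}(D,u)=(1-\mathbb ED)\,\mathbb Eu_++(1+\mathbb ED)\,\mathbb Eu_-\ge c\beta\sqrt{\mathrm{Var}\,f_n}.
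$$

On the other hand, Cauchy–Schwarz and Theorem 4.1 give

$$
\mathrm{Cov}(D,u)\le\Big[\Big(\sum_{1\le k\le K}W^k[D]\Big)^{1/2}+Ce^{-c'K}\Big]\sqrt{\mathrm{Var}\,f_n}.
$$

Since $\beta>0$, the variance is positive. Taking $K=C'\log(2/\beta)$ proves the first claim.

Suppose the error against $t_n$ tended to zero along a subsequence. Then $\|D-t_n\|_2\to0$ along it. So $\beta$ would stay bounded below, while $W^k[D]\to0$ for every $k\ge1$. This contradicts the first claim. ∎
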